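\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Sp}{\mathbb{S}_+}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aD}{\mathrm{aD}}
\newcommand{\pDs}{\mathrm{pD}_{\mathrm s}}
\newcommand{\XpD}{\widehat{\mathrm{XpD}}_{\mathrm s}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
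\DeclareMathOperator{\sgn}{sign}

\title{Sharp Finite-Sample Bounds for the Standardized Polar Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standardized polar depth of Cl\'emen\c{c}on, Fern\'andes, Mozharovskyi and Sabourin orders the extremes of a random vector in $\R^d$ with unknown margins. Their main theorem gives a deviation bound of order $\log k/\sqrt k$ for a rank-based estimator with threshold $n/k$. It requires an angular measure that has a bounded density and vanishes near the boundary of the orthant. For the same estimator, we prove a bound that holds for \emph{every} distribution with continuous margins and has no factor $\log k$. Regularity enters only through the mass $\omega(\eps)$ of slabs of relative width $\eps$. This gives the rate $k^{-1/2}$ for the logistic, Dirichlet and H\"usler--Reiss models and for independent components, all of which were excluded before. If the angular density is at most $\Lambda$ and the margins are estimated with relative error $h$, the error is at most a universal multiple of $\Lambda(d^{1/4}/\sqrt k+\sqrt d\,h)$ at any fixed confidence level, apart from bias. We prove two matching minimax lower bounds. When $\Lambda$ has its smallest possible order, no estimator improves the dependence on $k$, $d$ or $h$. In any fixed dimension $d\ge3$, the optimal rate for an arbitrary modulus is $\omega(k^{-1/2})$.
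\end{abstract}

\tableofcontents

\section{Introduction}

A statistical depth, such as the halfspace depth of \cite{Tukey}, ranks the points of $\R^d$ from central to outlying. Its empirical version vanishes beyond the data, which is where a ranking is most needed in anomaly detection. Extreme value theory (EVT) allows one to extrapolate, and this was done for the halfspace depth in \cite{ELL,HE} when all components have the same tail index. Cl\'emen\c{c}on, Fern\'andes, Mozharovskyi and Sabourin \cite{CFMS} recently introduced the \emph{polar depth}, which factorizes into a radial and an angular part in the same way as the limit law of multivariate extremes. They accommodate unequal tails by transforming each margin to the unit Pareto scale. Their main result, \cite[Theorem 5.1]{CFMS}, is a finite-sample bound for an estimator of this \emph{standardized} polar depth.

That theorem has three limitations. First, the angular measure must vanish in a neighbourhood of the boundary of the orthant and have a bounded density. The usual parametric models of multivariate EVT fail the former condition, and asymptotic independence fails both. Second, the bound contains a factor $\log k$. It is inherited from the concentration inequality for the empirical angular measure in \cite{CJLSS}, where its necessity is posed as an open problem. Third, no lower bound is available, so it is not known whether the powers of $d$ in the bound, or any smoothness assumption, reflect a real difficulty.

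We address all three points without changing the estimator.
\begin{itemize}
\item Theorem~\ref{thm:main} bounds the error for every distribution with continuous margins. There is no boundary condition, density assumption or factor $\log k$. For the class of hemispheres, this also answers the question of \cite{CJLSS}.
\item Theorem~\ref{thm:density} treats bounded angular densities with universal constants. For densities at most a constant multiple of the uniform one, after normalization, it gives the rate $d^{3/4}/\sqrt k+dh$. The bound of \cite{CFMS} contains the terms $d^{5/4}\log d/\sqrt k$ and $d^2h$ in this case.
\item Theorem~\ref{thm:lowerdim} shows that $d^{3/4}/\sqrt k+dh$ is the minimax rate. Theorem~\ref{thm:lowermod} shows that, for $d\ge3$, every estimator incurs the regularity term of Theorem~\ref{thm:main}. This term would be absent if the margins were known.
\end{itemize}

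Section~\ref{sec:background} recalls the framework and discusses related work. The upper bounds are stated in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\section{Background and Preliminaries}\label{sec:background}

Let $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\theta(y)=y/\|y\|$, $\one=(1,\dots,1)$, and $\I$ for indicators. The part of the unit sphere in $\R_+^d=[0,\infty)^d$ is $\Sp$, and $\sigma$ is the uniform \emph{probability} measure on it. Measures on $\Sp$ are viewed as measures on $\R^d$. Put $H_u=\{y:\ip uy\ge0\}$. Absolute values, quotients, powers, logarithms and exponentials of vectors are taken coordinatewise. The letters $c,C$ denote positive universal constants and $c_d,C_d$ positive constants depending only on $d$. They may change from line to line.

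We observe independent copies $X_1,\dots,X_n$ of $X\sim P$. Throughout, the marginal survival functions $p_1,\dots,p_d$ of $P$ are continuous. We fix an integer $1\le k\le n$ and set
\[
t=n/k .
\]

\subsection{Angular and Polar Depths}

For a finite measure $\Psi$ on $\Sp$, the angular halfspace depth of $y\ne0$ (see \cite{NL}) is
\[
\aD(y;\Psi)=\inf\{\Psi(H_u):u\neq0,\ y\in H_u\}.
\]
It depends on $y$ only through $\theta(y)$, and it satisfies
\begin{equation}\label{eq:infsup}
|\aD(y;\Psi)-\aD(y;\Psi')|\le\sup_u|\Psi(H_u)-\Psi'(H_u)|.
\end{equation}
The polar depth of $y$ relative to a distribution on $\R^d$ is the infimum, over the same $u$, of the mass of $\{z\in H_u:\|z\|\ge\|y\|\}$; see \cite[Definition 3.1]{CFMS}.

\subsection{Marginal Standardization and Regular Variation}

Let $v(x)=(1/p_j(x_j))_{j\le d}$. The vector $V=v(X)$ has unit Pareto margins. For $r>0$, define a measure on $\Sp$ by
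\[
\Phi_r(A)=r\,\PP(\|V\|\ge r,\ \theta(V)\in A).
\]
Its mass is at most $r^{-1}\sum_j\E\min(V_j,r)^2\le2d$ by Markov's inequality. The standardized polar depth of $x$ is the polar depth of $v(x)$ relative to the law of $V$, that is,
\begin{equation}\label{eq:pds}
\pDs(x;P)=\frac{\aD(v(x);\Phi_{\|v(x)\|})}{\|v(x)\|}.
\end{equation}
We also use
\[
\mu_t=t\,\PP(V/t\in\cdot\,),\qquad M=\mu_t\{\|y\|\ge1/2\}\in[1,4d].
\]

\paragraph{Regular variation.} The vector $V$ is \emph{regularly varying} if $\Phi_r$ converges weakly, as $r\to\infty$, to a measure $\Phi$, the angular measure. Then $\mu_t$ converges weakly, outside any ball centred at the origin, to the exponent measure $\mu$, which equals $r^{-2}dr\,\Phi(dw)$ in polar coordinates. Since $\int w_j\,\Phi(dw)=1$ for all $j$, the mass $m=\Phi(\Sp)$ lies in $[\sqrt d,d]$. We measure the distance to the limit by
\[
B_1(r)=\sup_{\|y\|\ge r}|\aD(y;\Phi_{\|y\|})-\aD(y;\Phi)|,\qquad
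b(r)=\sup_{r'\ge r}\ \sup_{u\in\R^d}|\Phi_{r'}(H_u)-\Phi(H_u)|.
\]
By \eqref{eq:infsup}, $B_1\le b$. The function $B_1$ is the bias term of the same name in \cite{CFMS}, and Assumption 5.1 there amounts to $b(r)\to0$.

\paragraph{The estimator.} Let $\hat v_j(x_j)=(n+1)/(1+\#\{i:X_{ij}>x_j\})$ and $\hat V_i=\hat v(X_i)$. Everything below remains valid with $\ge$ in place of $>$ in this definition. The empirical angular measure is
\[
\widehat\Phi(A)=\frac1k\sum_{i\le n}\I\{\|\hat V_i\|\ge t,\ \theta(\hat V_i)\in A\}.
\]
Given estimators $\tilde p_j$ of $p_j$, which may extrapolate beyond the data, put $\tilde v(x)=(1/\tilde p_j(x_j))_{j\le d}$. The estimator of \cite{CFMS} and its normalized error are
\[
\XpD(x)=\frac{\aD(\tilde v(x);\widehat\Phi)}{\|\tilde v(x)\|},\qquad
\Err(x)=\|\tilde v(x)\|\,\big|\XpD(x)-\pDs(x;P)\big|.
\]
As in that paper, the $\tilde p_j$ enter only through their relative accuracy.

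\begin{assumption}[Marginal accuracy]\label{as:h}
There are $h\in[0,1/2]$, $\delta_1\in[0,1)$ and a possibly random set $\Omega\subset\{x:\min_jp_j(x_j)>0\}$ such that, with probability at least $1-\delta_1$,
\[
\max_{j\le d}\sup_{x\in\Omega}|\tilde p_j(x_j)/p_j(x_j)-1|\le h.
\]
\end{assumption}

\subsection{Standardized Depth and Ranks - Related Works}

Theorem 5.1 of \cite{CFMS} assumes $h<1/8$, regular variation with $b(r)\to0$, a bounded density $\Phi\le\Lambda\sigma$, and $\Phi\{\min_jw_j\le\tau\}=0$ for some $\tau>0$. In the notation of that paper, $\Lambda=\|\phi_s\|_\infty\sigma_{d-1}(\Sp)$. With probability at least $1-\delta_1-\delta$, it bounds $\Err(x)$, for $x\in\Omega$ with $\|\tilde v(x)\|\ge r$, by
\begin{equation}\label{eq:old}
\begin{split}
&\frac{C\log((d+1)/\delta)}{\sqrt k}\Big(d^{5/4}+\frac{d+c(d)\log(d/c(d))+\log k}{\sqrt\tau}\Big)\\
&\qquad+C\Lambda d^{3/2}h+B(k,n)+\frac{B_1((1-h)r)}{1-h}.
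\end{split}
\end{equation}
Here $c(d)$ is bounded by a quantity of order $\Lambda d^2$, and $B(k,n)$ is the distance between $\mu_t$ and $\mu$ over a family of auxiliary sets. To our knowledge, this is the only finite-sample guarantee for the standardized polar depth.

The underlying inequality of \cite{CJLSS} applies to subsets of $\{\min_jw_j>\tau\}$. In dimension two, limit theorems for $\widehat\Phi$ at rate $k^{-1/2}$ hold under smoothness conditions \cite{EHP,ES,LS}. Finite-sample results for the stable tail dependence function \cite{GSC,BCEV} concern sets whose boundaries are parallel to the axes, so they do not cover hemispheres. The tail of the empirical halfspace depth is studied without standardization in \cite{ELL,HE,SKV}. The minimax bounds of \cite{ZBMNW} concern angular measures of linear factor models under a Wasserstein loss.

Our upper bounds use the framing method of \cite{EHP,ES,CJLSS} and an error decomposition modelled on that of \cite{CFMS}. Weighted bounds on the marginal empirical processes already appear in the bivariate theory. We obtain ours from Wellner's inequality \cite{Wellner}; similar ratio bounds are used in \cite{QZ} to prove consistency. Ranks perturb each coordinate by a relative amount, and that amount is smallest for small coordinates. We therefore frame halfspaces by slabs that are also defined coordinatewise and multiplicatively, and the boundary of the orthant then causes no difficulty.

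\section{Finite-Sample Bounds for the Standardized Polar Depth}\label{sec:upper}

\subsection{Arbitrary Distributions - The Slab Modulus}

For $u\ne0$ and $\eps\ge0$, define the \emph{slab}
\[
S_{u,\eps}=\big\{y\in\R_+^d:\ |\ip uy|\le\eps\ip{|u|}y\big\}.
\]
It contains every point that can cross $\partial H_u$ when each coordinate changes by a relative amount at most $\eps$. Rescaling the coordinates maps a slab to a slab with the same $\eps$.

\begin{definition}[Slab modulus]\label{def:modulus}
A concave function $\omega:[0,\infty)\to[0,\infty)$ is a \textbf{slab modulus} of $P$ at level $t$ if
\begin{align}
\Phi_r(S_{u,\eps})&\le\omega(\eps)&&\text{for all }r\ge t,\ u\ne0,\ \eps\ge0,\label{eq:mod1}\\
\mu_t\big\{\big|\|y\|-1\big|\le\eps\big\}&\le\omega(\eps)&&\text{for all }\eps\in[0,1/2].\label{eq:mod2}
\end{align}
\end{definition}

Every $P$ has a slab modulus, for instance the constant $4d$. It also has a smallest one, since an infimum of concave functions is concave. A slab modulus is nondecreasing. Concavity and $S_{u,1}=\R_+^d$ give
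\begin{equation}\label{eq:concave}
\omega(a\eps)\le a\,\omega(\eps)\quad(a\ge1),\qquad \eps\,\Phi_r(\Sp)\le\omega(\eps)\quad(\eps\le1,\ r\ge t).
\end{equation}
Our main result has a single bias term, which is the change in angular depth between the threshold and the radius of the test point:
\[
B(x)=\big|\aD(v(x);\Phi_t)-\aD(v(x);\Phi_{\|v(x)\|})\big|.
\]

\begin{theorem}[Bound for arbitrary distributions]\label{thm:main}
Let $P$ be any distribution with continuous margins and $\omega$ a slab modulus of $P$ at level $t=n/k$. Let $\delta\in(0,1)$ and $k\ge C\log(ed/\delta)$, and put
\[
D(k,\delta)=C\sqrt{\frac{M(d+\log(e/\delta))}{k}}+C\,\omega\bigg(\sqrt{\frac{\log(ed/\delta)}{k}}\bigg).
\]
\begin{enumerate}
\item With probability at least $1-\delta$, $\ \sup_u|\widehat\Phi(H_u)-\Phi_t(H_u)|\le D(k,\delta)$.
\item Under Assumption~\ref{as:h}, with probability at least $1-\delta_1-\delta$,
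\[
\Err(x)\le D(k,\delta)+3\,\omega(h)+\frac{B(x)}{1-h}\qquad\text{for all }x\in\Omega.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[On the value of $h$]\label{rem:h}
Let $T\ge1$ and $\Omega=\{x:\max_jv_j(x_j)\le Tt\}$. By Lemma~\ref{lem:margins}, the choice $\tilde v=\hat v$ satisfies Assumption~\ref{as:h} with $h=CT^{3/4}\sqrt{\log(ed/\delta_1)/k}$, provided this is at most $1/2$. Beyond the range of the data, any tail estimator with a relative error bound can be used, such as the one in \cite[Corollary 5.1]{CFMS}.
\end{remark}

\subsection{Regularly Varying Distributions}

Under regular variation, the bound can be expressed through the limit. Let $\omega_\Phi$ be the least concave majorant of $\eps\mapsto\sup_{u\ne0}\Phi(S_{u,\eps})$ on $[0,\infty)$.

\begin{proposition}[Modulus and bias]\label{prop:rv}
Suppose that $V$ is regularly varying.
\begin{enumerate}
\item The function $3\omega_\Phi+3b(t/2)$ is a slab modulus at level $t$.
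\item If $\Phi(\partial H_u)=0$ for all $u\ne0$, then $\omega_\Phi(\eps)\to0$ as $\eps\to0$ and $b(r)\to0$ as $r\to\infty$.
\item For any $\Phi$, $\aD(\cdot\,;\Phi_r)\to\aD(\cdot\,;\Phi)$ uniformly on every compact subset of $\Sp$ consisting of continuity points of the function $\aD(\cdot\,;\Phi)$ on $\R^d\setminus\{0\}$.
\end{enumerate}
\end{proposition}

The last two assertions follow from weak convergence arguments that are standard for halfspace depths; compare \cite{Rao,NL}. The second shows that the uniformity assumption of \cite{CFMS} holds automatically when $\Phi$ has a density. Since $B(x)\le b(t)+B_1(\|v(x)\|)$, Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:rv}
In the setting of Theorem~\ref{thm:main}(2), let $V$ be regularly varying. With probability at least $1-\delta_1-\delta$, for all $x\in\Omega$,
\[
\Err(x)\le C\bigg[\sqrt{\frac{M(d+\log(e/\delta))}k}+\omega_\Phi\bigg(\sqrt{\frac{\log(ed/\delta)}k}+h\bigg)+b(t/2)\bigg]+\frac{B_1(\|v(x)\|)}{1-h}.
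\]
If $\Phi(\partial H_u)=0$ for all $u\neq0$, then $\sup\{\Err(x):x\in\Omega,\ \|\tilde v(x)\|\ge t\}\to0$ in probability whenever $k\to\infty$, $n/k\to\infty$ and $h,\delta_1\to0$.
\end{corollary}

The next two examples are outside the scope of \eqref{eq:old}. They are verified in Appendix~\ref{app:examples}.

\begin{example}[Parametric models]\label{ex:param}
Let $\Phi(A)=\E[\|W\|\,\I\{\theta(W)\in A\}]$, where $W$ has positive components with unit means. Independent Fr\'echet, Weibull and Gamma components give the logistic, negative logistic and Dirichlet models. A nondegenerate log-normal vector gives the H\"usler--Reiss model. These measures charge every neighbourhood of the boundary, and some have unbounded densities. For each of them, $\omega_\Phi(\eps)\le K\eps$ with a finite $K$ depending on the model. The error is therefore $O_\PP(k^{-1/2}+h)$ plus vanishing bias terms, uniformly over all directions.
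\end{example}

\begin{example}[Independent components]\label{ex:indep}
Here $\Phi$ has a unit atom on each axis. It has no density, it lives on the boundary, and $b(r)$ does not tend to zero. Nevertheless, $\omega(\eps)=10d^{5/2}\eps$ is a slab modulus at every level $t\ge\sqrt d$. Theorem~\ref{thm:main} thus bounds the error by $O_\PP(k^{-1/2}+h)+2B(x)$. Moreover, $B(x)\to0$ as $t,\|v(x)\|\to\infty$, locally uniformly over interior directions.
\end{example}

\subsection{Bounded Angular Densities - Dependence on the Dimension}

To obtain the right power of $d$, we keep track of the rank error in each coordinate separately. The resulting sets have curved boundaries, so we measure the bias over convex Borel sets $K$:
\[
\beta(t)=\sup_{K}\big|(\mu_t-\mu)(K\cap\{\|y\|\ge1/2\})\big|.
\]

\begin{theorem}[Bound for bounded densities]\label{thm:density}
Let $V$ be regularly varying with $\Phi\le\Lambda\sigma$, and let Assumption~\ref{as:h} hold. Let $\delta\in(0,1)$ and $k\ge C\sqrt d\log(e/\delta)$. With probability at least $1-\delta_1-\delta$, for all $r>0$,
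\[
\sup_{x\in\Omega,\ \|\tilde v(x)\|\ge r}\Err(x)\le
C\Lambda\bigg(d^{1/4}\sqrt{\frac{\log(e/\delta)}k}+\sqrt d\,h\bigg)+C\beta(t)+\frac{B_1((1-h)r)}{1-h}.
\]
Both $\beta$ and $B_1$ vanish at infinity.
\end{theorem}

In comparison with \eqref{eq:old}, the parameter $\tau$ and the factors $\log k$ and $\log d$ are gone. The confidence level enters through a square root, and the coefficient of $h$ is divided by $d$. The bias $\beta(t)$ takes the place of $B(k,n)$. The two are suprema over different families of sets, and we do not claim that one dominates the other.

\section{Minimax Lower Bounds}\label{sec:lower}

We prove the lower bounds on classes where every bias term is zero, so that bias cannot account for them. Call $P$ \emph{exact at level $t$} if $V$ is regularly varying and $\mu_t=\mu$ on $\{\|y\|\ge1/2\}$. Then $\Phi_r=\Phi$ for $r\ge t/2$, and $\beta(t)=b(t/2)=B_1(t/2)=0$. Infima below are over all estimators based on $X_1,\dots,X_n$.

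\subsection{Optimality in the Dimension}

Any bound $\Phi\le\Lambda\sigma$ forces $\Lambda\ge m\ge\sqrt d$. Let $\mathcal P(d,t,h)$ be the class of laws that are exact at level $t$, have $\Phi\le4\sqrt d\,\sigma$, and satisfy $|v_j(z)/z-1|\le h$ for all $z\ge1$ and $j\le d$. On this class, Assumption~\ref{as:h} holds with $\tilde v(x)=x$, $\delta_1=0$ and $\Omega=\{x\in[1,\infty)^d:\|x\|\ge t\}$.

\begin{theorem}\label{thm:lowerdim}
There are universal constants $c,d_0$ and finite numbers $t_0(d)$ such that, for all $d\ge d_0$, $k\ge1$, $t=n/k\ge t_0(d)$ and $h\in[0,1/2]$,
\[
\inf_{\widehat D}\sup_{P\in\mathcal P(d,t,h)}\PP\bigg(\sup_{x\in\Omega}\|x\|\,\big|\widehat D(x)-\pDs(x;P)\big|\ge c\min\Big\{\sqrt d,\ \frac{d^{3/4}}{\sqrt k}+dh\Big\}\bigg)\ge\frac14 .
\]
\end{theorem}

The zero estimator has error at most $C\sqrt d$ on this class, and Theorem~\ref{thm:density} gives $C(d^{3/4}/\sqrt k+dh)$ when $k\ge C\sqrt d$. The minimax rate at a fixed confidence level is thus determined up to universal constants.

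\subsection{Optimality in the Modulus}

Let $\omega:[0,\infty)\to[0,\infty)$ be concave with $\omega(1)=1$, and let $x_0=3t\one$. Let $\mathcal Q(t,\omega,K)$ be the class of laws on $\R^d$ that are exact at level $t$, satisfy $\omega_\Phi\le K\omega$ and $t\le\|v(x_0)\|\le Kt$, and have exact Pareto tails: $p_j(z)$ is proportional to $z^{-\alpha}$ on $[t,\infty)$, with a common $\alpha\in[1,2]$.

\begin{theorem}\label{thm:lowermod}
For each $d\ge3$ there are $c_d,K_d>0$ such that, for all such $\omega$, all $k\ge1$ and $t=n/k\ge200\sqrt d$,
\[
\inf_{\widehat D}\sup_{P\in\mathcal Q(t,\omega,K_d)}\PP\Big(t\,\big|\widehat D-\pDs(x_0;P)\big|\ge c_d\,\omega(k^{-1/2})\Big)\ge\frac14 .
\]
\end{theorem}

By Corollary~\ref{cor:rv}, Remark~\ref{rem:h} and the inequality $k^{-1/2}\le\omega(k^{-1/2})$, the estimator $\XpD$ with $\tilde v=\hat v$ attains this rate. It does so without knowledge of $\omega$. For $\omega(\eps)=\eps^a$ with $0<a\le1$, the minimax rate is therefore $k^{-a/2}$. For $\omega\equiv1$, no estimator is consistent uniformly over the class. With known margins, \eqref{eq:infsup} and \eqref{eq:vc} below give the rate $k^{-1/2}$ for every $\omega$. The slower rate is thus caused by standardization, and it persists when the marginal tails are parametric.

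\section{Conclusion}\label{sec:conclusion}

The estimator of \cite{CFMS} admits a finite-sample guarantee for every distribution with continuous margins, and it is rate-optimal in the two senses of Section~\ref{sec:lower}. Some questions remain. Our lower bounds concern a fixed confidence level, and Theorem~\ref{thm:lowerdim} concerns $\Lambda$ of order $\sqrt d$. Theorem~\ref{thm:lowermod} uses the fact that a change of tail index bends hyperplanes through the origin. This does not happen when $d=2$, where faster rates for rough angular measures may be possible. Finally, rates for the bias terms would require second-order conditions, which we have not imposed.

\appendix

\section{Proofs and Intermediate Results}

\subsection{Proofs of Results from Section~\ref{sec:upper}}

Write $L=\log(e/\delta)$ and $\Delta=\sup_u|\widehat\Phi(H_u)-\Phi_t(H_u)|$. We use the Vapnik--Chervonenkis (VC) inequality for rare events \cite[Theorem A.1]{CJLSS}; see also \cite{GSC}. Let $\mathcal G$ be a pointwise measurable class of sets with VC dimension at most $d_{\mathcal G}$, where $d_{\mathcal G}\ge1$. Suppose all its members lie in one set of $Q$-probability $p$. Then, with probability at least $1-\delta$, the empirical measure $Q_n$ of an $n$-sample from $Q$ satisfies
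\begin{equation}\label{eq:vc}
\sup_{A\in\mathcal G}|Q_n(A)-Q(A)|\le C\sqrt{p(d_{\mathcal G}+L)/n}+CL/n.
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\noindent{\bf Intermediate results.} Fix $\lambda\ge1$ and let $g(a)=(1\vee\lambda a)^{3/4}$. With the constant $C_1\ge1$ of Lemma~\ref{lem:margins}, define
\begin{gather*}
\mathcal E=\bigg\{\beps\in\R_+^d:\ \max_j\eps_j\le C_1\sqrt{\frac{\log(ed/\delta)}{\lambda k}},\ \ \|\beps\|\le C_1\sqrt{\frac{dL}{\lambda k}}\bigg\},\\
\rho=C_1\lambda^{1/4}\sqrt{\frac{\log(ed/\delta)}k},\qquad
\mathcal R=\Big\{y\in\R^d_+:\ \big|\|y\|-1\big|\le2\rho\ \text{ or }\ \|y\|\ge\frac1{4\rho}\Big\},\\
\Gamma_{u,\beps}=\Big\{y\in\R_+^d:\ \|y\|\ge1,\ |\ip uy|\le\sum_j|u_j|\eps_jy_jg(y_j)\Big\}.
\end{gather*}

\begin{proposition}[Framing]\label{prop:framing}
If $\rho\le1/4$, then with probability at least $1-\delta$,
\[
\Delta\le C\sqrt{M(d+L)/k}+\mu_t(\mathcal R)+\sup_{u\ne0,\ \beps\in\mathcal E}\mu_t(\Gamma_{u,\beps}).
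\]
\end{proposition}

\begin{proof}
Let $\beps$ be the random vector of Lemma~\ref{lem:margins}. We work on the event $\{\beps\in\mathcal E\}$, which has probability at least $1-\delta/2$. Fix $i$, write $y=v(X_i)/t$ and $\hat y=\hat V_i/t$, and suppose that $y\notin\mathcal R$. Then
\[
\eps_jg(y_j)\le\rho\,(1\vee\|y\|)^{3/4}\le1/4,
\]
so the lemma gives $|\hat y_j-y_j|\le\eps_jy_jg(y_j)$ for all $j$.

If $\|y\|\le4/3$, then $\|\hat y-y\|\le(4/3)^{7/4}\rho\le2\rho<|\|y\|-1|$. If $\|y\|>4/3$, then $\|\hat y\|\ge\frac34\|y\|>1$. In both cases, $\|\hat y\|\ge1$ if and only if $\|y\|\ge1$. If moreover $\|y\|\ge1$ and $y\notin\Gamma_{u,\beps}$, then $|\ip u{\hat y-y}|<|\ip uy|$, so $\ip u{\hat y}$ and $\ip uy$ have the same sign. Put $\bar\mu=k^{-1}\sum_i\delta_{v(X_i)/t}$ and $H_u^1=H_u\cap\{\|y\|\ge1\}$. We have shown that, for all $u\neq0$,
\begin{equation}\label{eq:frame}
|\widehat\Phi(H_u)-\bar\mu(H^1_u)|\le\bar\mu(\mathcal R)+\bar\mu(\Gamma_{u,\beps}).
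\end{equation}

Let $f(y)=(y_j,\,y_jg(y_j))_{j\le d}\in\R_+^{2d}$. Consider the deterministic class formed by $\mathcal R$ and the sets
\[
\{y\in\R_+^d:\|y\|\ge1,\ \ip a{f(y)}\ge0,\ \ip{a'}{f(y)}\ge0\},\qquad a,a'\in\R^{2d}.
\]
It contains every $H_u^1\cap\R_+^d$ and every $\Gamma_{u,\beps}$. By Sauer's lemma, its VC dimension is at most $Cd$. It is pointwise measurable, as one sees by approximating $a$ and $a'$ from above by rational vectors. Its members lie in $\{\|y\|\ge1/2\}$, which has probability $M/t$ under the law of $V/t$. By \eqref{eq:vc}, with probability at least $1-\delta/2$,
\[
|\bar\mu-\mu_t|\le C\sqrt{M(d+L)/k}+CL/k
\]
uniformly over the class. The second term is absorbed by the first, because $L\le k$ and $M\ge1$. Since $\mu_t(H_u^1)=\Phi_t(H_u)$, the result follows from \eqref{eq:frame}.
\end{proof}

\begin{proposition}[Error decomposition]\label{prop:decomp}
On the event of Assumption~\ref{as:h}, for all $x\in\Omega$,
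\[
\Err(x)\le\Delta+\sup_{u\neq0}\Phi_t(S_{u,h})+2h\,\Phi_t(\Sp)+\frac{B(x)}{1-h}.
\]
\end{proposition}

\begin{proof}
Let $y=v(x)$ and $\tilde y=\tilde v(x)$, so that $y_j=(1+\gamma_j)\tilde y_j$ with $|\gamma_j|\le h$. The map $u\mapsto\tilde u=((1+\gamma_j)u_j)_j$ is a bijection of $\R^d\setminus\{0\}$, and $\ip{\tilde u}{\tilde y}=\ip uy$. For $w\in\R_+^d$ we have $|\ip{\tilde u-u}w|\le h\ip{|u|}w$. Within the orthant, $H_u$ and $H_{\tilde u}$ therefore differ only on $S_{u,h}$. Hence
\[
|\aD(\tilde y;\Phi_t)-\aD(y;\Phi_t)|\le\sup_{u\ne0}\Phi_t(S_{u,h}).
\]
The ratio $q=\|\tilde y\|/\|y\|$ lies in $[1/(1+h),1/(1-h)]$, so $|q-1|\le2h$. By \eqref{eq:pds}, $\Err(x)=|\aD(\tilde y;\widehat\Phi)-q\,\aD(y;\Phi_{\|y\|})|$. Insert $\aD(\tilde y;\Phi_t)$, $\aD(y;\Phi_t)$ and $q\,\aD(y;\Phi_t)$ between these two terms, and use \eqref{eq:infsup} for the first difference.
\end{proof}

\noindent{\bf Main argument.} Take $\lambda=1$. The condition on $k$ ensures $\rho\le1/4$. By \eqref{eq:mod2} and \eqref{eq:concave},
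\[
\mu_t(\mathcal R)\le\omega(2\rho)+4\rho\,\Phi_{t/(4\rho)}(\Sp)\le6\,\omega(\rho).
\]
For $\beps\in\mathcal E$, the part of $\Gamma_{u,\beps}$ in the shell $\{2^\ell\le\|y\|<2^{\ell+1}\}$ lies in the slab of width $\rho\,2^{3(\ell+1)/4}$. By \eqref{eq:mod1} and \eqref{eq:concave},
\[
\mu_t(\Gamma_{u,\beps})\le\sum_{\ell\ge0}2^{-\ell}\,\Phi_{2^\ell t}\big(S_{u,\rho2^{3(\ell+1)/4}}\big)\le\omega(\rho)\sum_{\ell\ge0}2^{(3-\ell)/4}\le11\,\omega(\rho).
\]
As $\omega(\rho)\le C_1\omega(\rho/C_1)$, Proposition~\ref{prop:framing} proves the first assertion. The second follows from Proposition~\ref{prop:decomp}, whose two middle terms are at most $\omega(h)$ and $2\omega(h)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:rv}}

(1) Write $b=b(t/2)$. Within the orthant, $S_{u,\eps}$ is the intersection of $H_{u+\eps|u|}$ and $H_{-u+\eps|u|}$, and these two sets cover the orthant. By inclusion--exclusion, $\Phi_r(S_{u,\eps})\le\Phi(S_{u,\eps})+3b$ for $r\ge t$. For $\eps\le1/2$, the left side of \eqref{eq:mod2} is at most
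\[
\frac{m+b}{1-\eps}-\frac{m-b}{1+\eps}\le3(m\eps+b)\le3\omega_\Phi(\eps)+3b.
\]

(2) If $r_i\to\infty$ and $u_i\to u\neq0$, the portmanteau theorem gives
\begin{equation}\label{eq:port}
\Phi\{\ip uw>0\}\le\liminf_i\Phi_{r_i}(H_{u_i})\le\limsup_i\Phi_{r_i}(H_{u_i})\le\Phi(H_u).
\end{equation}
Under the hypothesis, the outer terms agree. The same inequalities hold with $\Phi$ in place of $\Phi_{r_i}$. Compactness of the unit sphere then gives $b(r)\to0$. It also gives $\sup_{\|u\|=1}\Phi\{|\ip uw|\le\eps\}\to0$ as $\eps\to0$, since otherwise a limiting hyperplane would carry mass. Thus $\sup_u\Phi(S_{u,\eps})$ is bounded and tends to zero with $\eps$. For each $\eta>0$ it lies below some affine function $\eta+K\eps$, so $\omega_\Phi(\eps)\to0$.

(3) Let $r_i\to\infty$ and $w_i\to w$ in $\Sp$, where $w$ is a continuity point. It suffices to show that $\aD(w_i;\Phi_{r_i})\to\aD(w;\Phi)$. If $w\in H_u$, then $u_i=u+|\ip u{w_i-w}|w_i$ tends to $u$ and $w_i\in H_{u_i}$. By \eqref{eq:port}, $\limsup_i\aD(w_i;\Phi_{r_i})\le\aD(w;\Phi)$.

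Conversely, take a subsequence realizing the lower limit, along which unit near-minimizers $u_i$ converge to some $u$. Then $w\in H_u$. For small $\gamma>0$, the halfspace $H_{u-\gamma\one}$ contains $w+2\sqrt d\gamma u$, and its trace on $\Sp$ lies in $\{\ip u\cdot>0\}$. By \eqref{eq:port}, $\liminf_i\aD(w_i;\Phi_{r_i})\ge\aD(w+2\sqrt d\gamma u;\Phi)$. Now let $\gamma\to0$. \qed

\subsubsection{Proofs for Examples~\ref{ex:param} and~\ref{ex:indep}}\label{app:examples}

In Example~\ref{ex:param}, let $f_0$ be the density of $\log W$ and $f(z)=\|e^z\|f_0(z)$. Then $\Phi(S_{u,\eps})=\int\I\{e^z\in S_{u,\eps}\}f(z)\,dz$, and
\[
\int\|\nabla f\|\le\E\big[\|W\|\,(1+\|\nabla\log f_0(\log W)\|)\big].
\]
The $j$th component of the score is affine in $W_j^{-a}$ (Fr\'echet with shape $a>1$), in $W_j^a$ (Weibull with shape $a$), in $W_j$ (Gamma), or in $\log W$ (log-normal). The expectation is finite in each case, so Lemma~\ref{lem:shift} gives a linear bound for $\eps\le1/2$. For larger $\eps$, use $m\le2d\eps$.

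In Example~\ref{ex:indep}, $\log V$ has independent standard exponential components, so Lemma~\ref{lem:shift} applies with $K=2d$. For $r\ge\sqrt d$, conditioning on $V_j\ge r/\sqrt d$ just rescales the $j$th coordinate. Thus, for $\eps\le1/2$,
\[
\Phi_r(S_{u,\eps})\le\sqrt d\sum_j\PP(V\in S_{u,\eps}\mid V_j\ge r/\sqrt d)\le10d^{5/2}\eps.
\]
For larger $\eps$, use $\Phi_r(\Sp)\le2d$. Next, given $\min_jV_j\ge a\ge1$, the vector $V$ has the law of $aV$. Hence $\PP(\|V\|\ge ar)\ge a^{-d}\PP(\|V\|\ge r)$ for all $r>0$. With $a=(1+\eps)/(1-\eps)$, the left side of \eqref{eq:mod2} is at most $M(1-a^{-d})\le10d^2\eps$. Finally, $\aD(\cdot\,;\Phi)=1$ on the open orthant, so Proposition~\ref{prop:rv}(3) gives the claim on $B(x)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:density}}

Take $\lambda=\sqrt d$ and put $q=d^{1/4}\sqrt{L/k}$. Every $\beps\in\mathcal E$ satisfies $\|\beps\|\le C_1q$. Since $\log(ed/\delta)\le L(1+\log d)\le4d^{1/4}L$, we have $\rho\le2C_1q$. The condition on $k$ ensures $2C_1q\le1/4$.

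We first bound the masses under $\mu$. Since $\mu\{\|y\|\ge a\}=m/a$ and $m\le\Lambda$, we have $\mu(\mathcal R)\le10m\rho\le C\Lambda q$. For $a\ge1$ and $w\in\Sp$, we have $g(aw_j)\le a^{3/4}(1+\sqrt d\,w_j)$. Lemma~\ref{lem:anti} therefore gives
\[
\mu(\Gamma_{u,\beps})\le C\Lambda\|\beps\|\int_1^\infty a^{3/4-2}\,da\le C\Lambda q,\qquad \Phi(S_{u,h})\le C\Lambda\sqrt d\,h.
\]

We now pass from $\mu$ to $\mu_t$. The function $a\mapsto ag(a)=\max(a,\lambda^{3/4}a^{7/4})$ is convex. The two disjoint sets $K_\pm=\{y\in\R^d_+:\pm\ip uy>\sum_j|u_j|\eps_jy_jg(y_j)\}$ are thus convex, and on the orthant
\[
\I_{\Gamma_{u,\beps}}=(1-\I\{\|y\|<1\})(1-\I_{K_+}-\I_{K_-}).
\]
This is a signed sum of six indicators of convex sets. The indicators of $\mathcal R$, $H^1_u$ and $S_{u,h}\cap\{\|y\|\ge1\}$ are likewise signed sums of at most six. All these sets lie in $\{\|y\|\ge1/2\}$, so their masses under $\mu_t$ and $\mu$ differ by at most $6\beta(t)$.

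Finally, $M\le M':=2m+\beta(t)$ and $M'\ge2\sqrt d$. Hence
\[
\sqrt{M(d+L)/k}\le\sqrt{2M'dL/k}\le M'q\le2\Lambda q+\beta(t).
\]
Proposition~\ref{prop:framing} now gives $\Delta\le C\Lambda q+C\beta(t)$. The stated bound follows from Proposition~\ref{prop:decomp}, since $B(x)\le6\beta(t)+B_1(\|v(x)\|)$ and $\|v(x)\|\ge(1-h)\|\tilde v(x)\|$.

Proposition~\ref{prop:rv}(2) gives $B_1\to0$. Weak convergence of finite measures on $\R^d$ to an absolutely continuous limit is uniform over convex Borel sets \cite[Theorem 4.2]{Rao}. Applied to the restrictions of $\mu_t$ to $\{\|y\|\ge1/2\}$, this gives $\beta(t)\to0$. \qed

\subsection{Proofs of Results from Section~\ref{sec:lower}}

We use two standard facts \cite[Chapter 2]{Tsy}. If two laws of the sample are within total variation distance $1/2$, every test between them errs with probability at least $1/4$ under one of them (Le Cam). If $N$ laws of the sample each have Kullback--Leibler divergence at most $I$ from a common law, every test errs with probability at least $1-(I+\log2)/\log N$ under one of them (Fano). In both cases, if the target values are pairwise at distance at least $2a$, every estimator errs by at least $a$ with at least that probability under one of the laws.

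\subsubsection{Proof of Theorem~\ref{thm:lowerdim}}\label{app:lowerdim}

Throughout, $d$ is larger than a universal constant. Let $Z$ have independent standard half-normal components, with mean $\nu=\sqrt{2/\pi}$ and variance $\varsigma^2=1-2/\pi$. Then $\theta(Z)\sim\sigma$ is independent of $\|Z\|$. Put $\bar Z=(Z-\nu\one)/\varsigma$. Expanding the fourth power shows that, for a universal $C_2\ge3$, every variable $T=\ip a{\bar Z}$ satisfies
\begin{equation}\label{eq:kurt}
\E T=0,\qquad\E T^4\le C_2(\E T^2)^2.
\end{equation}
For any nondegenerate $T$ satisfying \eqref{eq:kurt}, H\"older's inequality gives $\E T_+=\frac12\E|T|\ge\frac12(\E T^2/C_2)^{1/2}$. The Paley--Zygmund inequality then gives a universal $c_0>0$ with
\begin{equation}\label{eq:pz}
\PP\big(T>c_0\sqrt{\E T^2}\big)\ge c_0.
\end{equation}

\noindent{\bf A reference law.} Choose $\tau>0$ with $\sigma\{\min_jw_j\le\tau\}\le1/d$, and let $\sigma_0$ be $\sigma$ conditioned on $\{\min_jw_j>\tau\}$. Then $\sigma_0\le\frac43\sigma$, and the two measures are within total variation distance $1/d$. Let $W\sim\sigma_0$ and $m=1/\E W_1$. Since $\int w_1\,d\sigma=\nu/\E\|Z\|\ge\nu/\sqrt d$ and $\ip\one w\le\sqrt d$, exchangeability gives
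\[
(\nu-1/d)\sqrt d\le d\,\E W_1\le\sqrt d.
\]
Hence $\sqrt d\le m\le2\sqrt d$.

Let $R$ be an independent unit Pareto variable, and let $P_0$ be the law of the Pareto standardization of $RW$. It is exchangeable and has unit Pareto margins. We have $\PP(RW_j>z)=1/(mz)$ for $z\ge1$, so the standardized vector equals $mRW$ when $R\ge1/\tau$. Otherwise, both it and $mRW$ have norm at most $2d/\tau$. For $t\ge t_0(d):=5d/\tau$, the law $P_0$ is therefore exact at level $t$, with angular measure $m\sigma_0$.

\medskip\noindent{\bf The term in $k$.} Let $d'=\lfloor d/4\rfloor$ and let $e_1,\dots,e_d$ be the standard basis. For $\xi\in\{-1,1\}^{d'}$, define
\begin{gather*}
a_\xi=\frac1{\sqrt{2d'}}\sum_{i\le d'}\xi_i(e_{2i-1}-e_{2i}),\qquad a_0=\frac1{\sqrt{2d'}}\sum_{i\le d'}(e_{2d'+2i-1}-e_{2d'+2i}),\\
\chi_\xi(y)=\sgn\ip{a_\xi}y\,\sgn\ip{a_0}y .
\end{gather*}
By Hoeffding's inequality, a Hamming ball of radius $d'/4$ contains at most a fraction $e^{-d'/8}$ of the cube. Greedy selection thus gives a set $\Xi$ of at least $e^{d'/8}$ sign vectors with $\ip{a_\xi}{a_{\xi'}}\le1/2$ for distinct $\xi,\xi'\in\Xi$.

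Take $\eta_0$, $c_1$ and $y_\xi$ from Lemma~\ref{lem:sep}. For $0<\eta\le\eta_0$, put
\[
P_\xi(dy)=\big(1+\eta\chi_\xi(y)\I\{\|y\|\ge t/2\}\big)P_0(dy).
\]
For each $j$, one of the two blocks of $2d'$ coordinates does not contain $j$. Swapping the coordinates within each pair of that block preserves $y_j$, $\|y\|$ and $P_0$, and changes the sign of $\chi_\xi$. So $P_\xi$ is a probability measure with unit Pareto margins. It is exact at level $t$, with angular measure $\Phi^\xi=m(1+\eta\chi_\xi)\sigma_0\le4\sqrt d\,\sigma$. Hence $P_\xi\in\mathcal P(d,t,0)$, and $\|x\|\pDs(x;P_\xi)=\aD(x;\Phi^\xi)$ on $\Omega$.

The measures $\Phi^\xi/m$ and $\sigma$ differ by at most $\eta_0+1/d$ on every set. Any halfspace $H_u\ni y_\xi$ that is close enough to minimizing $\Phi^\xi(H_u)$ therefore has $\sigma(H_u)\le\aD(y_\xi;\sigma)+3\eta_0$. For distinct $\xi,\xi'\in\Xi$, Lemma~\ref{lem:sep} gives $\Phi^\xi(H_u)-\Phi^{\xi'}(H_u)\ge m\eta(c_1-4/d)$. Consequently,
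\[
\aD(y_\xi;\Phi^\xi)-\aD(y_\xi;\Phi^{\xi'})\ge c_1m\eta/2.
\]
A large multiple of $y_\xi$ belongs to $\Omega$, so the targets are separated by this amount. Bounding the Kullback--Leibler divergence by the chi-square divergence,
\[
\mathrm{KL}(P_\xi^{\otimes n}\,\|\,P_0^{\otimes n})\le n\eta^2P_0\{\|y\|\ge t/2\}=2km\eta^2.
\]
Take $\eta=\min\{\eta_0,c\sqrt{d/(km)}\}$ with $c$ small. Fano's inequality gives the lower bound $cm\eta\ge c\min\{\sqrt d,\,d^{3/4}/\sqrt k\}$.

\medskip\noindent{\bf The term in $h$.} The classes increase with $h$, so we may assume $0<h\le d^{-1/2}$. Let $A$ be the diagonal matrix with entries $A_j=\exp(\frac h2\sgn a_{0,j})$, where $\sgn0=0$. We first find a direction whose depth is changed by $A$.

If $\ip u\one\ge0$, then $\sigma(H_u)\ge\PP(\ip u{\bar Z}\ge0)$. So $\aD(\one;\sigma)\ge c_0$ by \eqref{eq:pz}. Fix a universal $K$ with $16/(K\nu)^2\le c_0/2$, and let $N=\lceil2K/(h\sqrt d)\rceil$. Then $K/\sqrt d\le Nh/2\le(K+1)/\sqrt d$, whence
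\[
\ip{a_0}{A^N\one}=\sqrt{2d'}\sinh(Nh/2)\ge K/2,\qquad\ip\one{A^N\one}\le2d.
\]
Thus $A^N\one\in H_u$ for $u=a_0-K\one/(4d)$. The variable $\ip uZ$ has mean $-K\nu/4$ and variance at most $1$. Chebyshev's inequality gives $\aD(A^N\one;\sigma)\le c_0/2$. By telescoping, some $y=A^i\one$ with $0\le i<N$ satisfies
\begin{equation}\label{eq:tele}
\aD(y;m\sigma_0)-\aD(Ay;m\sigma_0)\ge m(c_0/2-2/d)/N\ge cm\sqrt d\,h.
\end{equation}

Let $T=2nd$. Let $\psi_j$ be the increasing bijection of $[1,\infty)$ that equals $z$ on $[1,T]$, equals $A_jz$ on $[2T,\infty)$, and is affine in between. Let $P'$ be the law of $(\psi_j^{-1}(V_j))_j$ for $V\sim P_0$. Its standardizing maps are the $\psi_j$, and its standardized law is $P_0$. The ratio $\psi_j(z)/z$ lies between $1$ and $A_j$, so $P'\in\mathcal P(d,t,h)$. Samples from $P_0$ and $P'$ can be coupled to coincide unless some coordinate exceeds $T$. This has probability at most $nd/T=1/2$.

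For $x$ a large multiple of $y$, we have $\|x\|\pDs(x;P_0)=\aD(y;m\sigma_0)$, while
\[
\|x\|\pDs(x;P')=\frac{\|y\|}{\|Ay\|}\aD(Ay;m\sigma_0)\le\aD(Ay;m\sigma_0)+mh.
\]
By \eqref{eq:tele}, these values differ by at least $mh(c\sqrt d-1)$, which is at least a universal multiple of $dh$ for large $d$. Le Cam's bound applies. Taking the larger of the two lower bounds proves the theorem. \qed

\subsubsection{Proof of Theorem~\ref{thm:lowermod}}

We place mass $\omega(\gamma)$ within distance $\gamma$ of a hyperplane. We then bend this layer by an undetectable change $\gamma$ of the tail index. Set
\[
r_0=\frac t{200\sqrt d}\ge1,\qquad\gamma=(200\sqrt d\,k)^{-1/2}.
\]

\noindent{\bf Construction.} Let $U_2,\dots,U_d$ be independent and uniform on $[-1/4,1/4]$. Independently, let $\kappa=\gamma$ with probability $\omega(\gamma)$ and $\kappa=1$ otherwise. Let $Q$ be the law of
\[
(1,\ 1+U_2+\kappa U_3,\ 1-U_2+\kappa U_3,\ 1+U_4,\dots,1+U_d)\in[1/2,3/2]^d.
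\]
It is centrally symmetric about $\one$. For $a\in[1/2,3/2]^d$, let $Q_a$ be the probability measure proportional to $Q(dw)/\|w/a\|$. The map sending $a$ to the mean of $Q_a$ is a continuous self-map of the cube. By Brouwer's theorem it has a fixed point $a$. Let $W\sim Q_a$ and $m_0=\E\|W/a\|\in[1,3\sqrt d]$. Then
\[
\E W=a,\qquad\E\big[\|W/a\|\,\I\{W\in\cdot\,\}\big]=m_0Q.
\]

Let $R$ be an independent unit Pareto variable. For $\alpha\in\{1,1+\gamma\}$, put $R_\alpha=R$ if $R\le r_0$ and $R_\alpha=r_0(R/r_0)^{1/\alpha}$ otherwise. Let $P_\alpha$ be the law of $R_\alpha W$, and let $a_\alpha=\E W^\alpha$. Under $P_\alpha$,
\begin{equation}\label{eq:valpha}
v_j(z)=r_0(z/r_0)^\alpha/a_{\alpha,j}\qquad\text{for }z\ge3r_0/2.
\end{equation}
So the tails are exactly Pareto, and $t\le\|v(x_0)\|\le C_dt$. If $R\ge9r_0$, then $R_\alpha\ge3r_0$ and $V=RW^\alpha/a_\alpha$. If $R<9r_0$, monotonicity in $R$ shows that both $V$ and $RW^\alpha/a_\alpha$ have norm at most $81\sqrt d\,r_0<t/2$. Hence $P_\alpha$ is exact at level $t$. For every Borel cone $\mathcal K$, its angular measure satisfies
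\begin{equation}\label{eq:phialpha}
\Phi^{\alpha}(\mathcal K)=\E\big[\|W^\alpha/a_\alpha\|\,\I\{W^\alpha/a_\alpha\in\mathcal K\}\big]\le3^{\alpha-1}m_0\,Q\{w:w^\alpha/a_\alpha\in\mathcal K\},
\end{equation}
with equality when $\alpha=1$.

\medskip\noindent{\bf The modulus.} Given $\kappa$, the vector $z=(w_2^\alpha,\dots,w_d^\alpha)$ has, under $Q$, a density at most $C_d/\kappa$ on $[1/4,9/4]^{d-1}$. Let $\eps\le1/2$ and $u=(u_1,u')\neq0$. If $(1,z)\in S_{u,\eps}$ for some $z$ in this cube, then $|u_1|\le3\ip{|u'|}z\le C_d\|u'\|$. All such $z$ then lie in the strip $|u_1+\ip{u'}z|\le C_d\eps\|u'\|$, whose intersection with the cube has volume at most $C_d\eps$. Rescaling coordinates preserves the family of slabs, so \eqref{eq:phialpha} and concavity give
\[
\Phi^\alpha(S_{u,\eps})\le C_d\big(\eps+\omega(\gamma)\min\{1,\eps/\gamma\}\big)\le C_d\,\omega(\eps).
\]
For $\eps>1/2$, the same bound holds because $\omega(\eps)\ge1/2$. Thus both laws belong to $\mathcal Q(t,\omega,K_d)$ for a suitable $K_d$.

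\medskip\noindent{\bf Separation.} Under $P_1$, $v(x_0)=3t\one/a$. Denote its norm by $r_1$, so that $r_1\le6\sqrt d\,t$. By symmetry, every closed halfspace containing $\one$ has $Q$-mass at least $1/2$. Hence $\pDs(x_0;P_1)\ge m_0/(2r_1)$.

Now let $\alpha=1+\gamma$. By \eqref{eq:valpha}, $v(x_0)$ is proportional to $\one/a_\alpha$, and its norm is at least $(400\sqrt d)^\gamma r_1\ge3^\gamma r_1$. It belongs to $H_u$ for $u=(2a_{\alpha,1},-a_{\alpha,2},-a_{\alpha,3},0,\dots,0)$. So \eqref{eq:phialpha} gives
\[
\pDs(x_0;P_\alpha)\le\frac{m_0}{r_1}\,Q\{w_2^\alpha+w_3^\alpha\le2\}.
\]
By Taylor's formula, $z^\alpha\ge1+\alpha(z-1)+\alpha\gamma(z-1)^2/3$ on $[1/2,3/2]$. The event on the right therefore forces $\kappa U_3\le-\gamma U_2^2/3$. Given $\kappa=1$, this has probability at most $1/2$. Given $\kappa=\gamma$, it has probability $\frac12-\frac23\E U_2^2=\frac12-\frac1{72}$. It follows that
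\[
t\,\big(\pDs(x_0;P_1)-\pDs(x_0;P_{1+\gamma})\big)\ge\frac{\omega(\gamma)}{432\sqrt d}\ge c_d\,\omega(k^{-1/2}).
\]

\noindent{\bf Indistinguishability.} The laws of $R_1$ and $R_{1+\gamma}$ agree below $r_0$, and both exceed $r_0$ with probability $1/r_0$. Given an exceedance, $\log(R_\alpha/r_0)$ is exponential with rate $\alpha$. By the data processing inequality,
\[
\mathrm{KL}(P_1^{\otimes n}\,\|\,P_{1+\gamma}^{\otimes n})\le\frac n{r_0}\big(\gamma-\log(1+\gamma)\big)\le100\sqrt d\,k\gamma^2=\frac12.
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's bound concludes the proof. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Relative error of the ranks]\label{lem:margins}
There is a universal $C_1\ge1$ with the following property. Let $\lambda\ge1$ and $g(a)=(1\vee\lambda a)^{3/4}$. There is a random vector $\beps\in\R^d_+$ such that:
\begin{enumerate}
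\item almost surely, for all $j$ and all $z$ with $p_j(z)>0$ and $\eps_jg(v_j(z)/t)\le1$,
\[
|\hat v_j(z)/v_j(z)-1|\le\eps_j\,g(v_j(z)/t);
\]
\item for each $\delta\in(0,1)$, with probability at least $1-\delta/2$,
\[
\max_j\eps_j\le C_1\sqrt{\frac{\log(ed/\delta)}{\lambda k}},\qquad\|\beps\|\le C_1\sqrt{\frac{d\log(e/\delta)}{\lambda k}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$. The variables $p_j(X_{ij})$ are independent and uniform. Let $N(p)$ be the number of them that are at most $p$. The process $N(p)/p$ is a reverse martingale, so Doob's inequality and the binomial Chernoff bounds give Wellner's inequality \cite{Wellner}:
\begin{equation}\label{eq:wellner}
\PP\Big(\sup_{a\le p\le1}\Big|\frac{N(p)}{np}-1\Big|>\eta\Big)\le2e^{-na\eta^2/3},\qquad a,\eta\in(0,1].
\end{equation}
Let $\kappa=\lambda k$. For integers $s\ge1$, put $\eta_s(p)=\sqrt{s/\kappa}\,(1\vee\kappa/(np))^{3/4}$. Let $E_s$ be the event that $|N(p)/(np)-1|\le\eta_s(p)$ for all $p\in(0,1]$ with $\eta_s(p)\le1$.

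Split $(0,1]$ into the range $np\ge\kappa$, indexed by $\ell=0$, and the ranges $2^{-\ell}\kappa\le np<2^{1-\ell}\kappa$ for $\ell\ge1$. On the $\ell$th range, $\eta_s(p)\ge\sqrt{s/\kappa}\,2^{3(\ell-1)/4}$. A range imposes no condition if it is empty or if this number exceeds one. Applying \eqref{eq:wellner} to the other ranges,
\[
\PP(E_s^c)\le2\sum_{\ell\ge0}\exp\big(-s2^{(\ell-3)/2}/3\big)\le Ce^{-cs}.
\]
Let $\zeta_j$ be the least $s$ for which $E_s$ holds, and set $\eps_j=3\sqrt{\zeta_j/\kappa}$. After decreasing $c$, we have $\E e^{c\zeta_j}\le C$. By convexity, $\E\exp(c\,d^{-1}\sum_j\zeta_j)\le C$ as well, whatever the dependence between the coordinates. Markov's inequality and a union bound give (2).

For (1), let $p=p_j(z)$ and $\eta=\eta_{\zeta_j}(p)$, so that $3\eta=\eps_jg(v_j(z)/t)\le1$. Since $\kappa\ge1$, we have $\eta\ge(np)^{-3/4}$, and hence $1/n\le1/(np)\le\eta$. Almost surely the uniform variables have no ties. Then $\hat v_j(z)/v_j(z)=(n+1)p/N'$ with $N(p)\le N'\le N(p)+1$, under either convention for $\hat v$. This ratio lies in
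\[
\Big[\frac1{1+2\eta},\ \frac{1+\eta}{1-\eta}\Big]\subset[1-3\eta,\ 1+3\eta].\qedhere
\]
\end{proof}

\begin{lemma}[Uniform measure of curved slabs]\label{lem:anti}
For all $u\ne0$ and $\beps\in\R_+^d$,
\[
\sigma\Big\{w:\ |\ip uw|\le\sum_j|u_j|\eps_jw_j(1+\sqrt d\,w_j)\Big\}\le C\|\beps\|.
\]
\end{lemma}

\begin{proof}
Assume $\|u\|=1$ and put $\eta=\sum_j|u_j|\eps_j\le\|\beps\|$. The case $\eta=0$ is trivial. Let $Z$ have independent standard half-normal components, and define
\[
T=\ip uZ,\qquad q(z)=z(1+2z),\qquad Y=\eta^{-1}\sum_j|u_j|\eps_jq(Z_j).
\]
The direction $\theta(Z)\sim\sigma$ is independent of $\|Z\|$, and $\PP(\|Z\|\ge\sqrt d/2)\ge3/16$ by the Paley--Zygmund inequality. The measure to be bounded is therefore at most $\frac{16}3\PP(|T|\le\eta Y)$.

Consider the law of $Z$, or that law reweighted by $q(Z_j)^2/\E q(Z_j)^2$ for one index $j$. In either case, the coordinates are independent and log-concave, with variances bounded below by a universal constant. So $T$ is log-concave with variance at least $c$. A log-concave density on $\R$ is bounded by the inverse of its standard deviation \cite[Lemma 5.5]{LV}. Hence, for all $a\ge0$,
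\[
\PP(|T|\le a)\le Ca,\qquad\E[q(Z_j)^2\I\{|T|\le a\}]\le Ca.
\]
Since $Y$ is a convex combination of the $q(Z_j)$, Jensen's inequality gives $\E[Y^2\I\{|T|\le a\}]\le Ca$. Therefore
\[
\PP(|T|\le\eta Y)\le\PP(|T|\le\eta)+\sum_{\ell\ge0}\PP(|T|\le2^{\ell+1}\eta,\ Y>2^\ell)\le C\eta+C\eta\sum_{\ell\ge0}4^{-\ell}2^{\ell+1}\le C\eta.\qedhere
\]
\end{proof}

\begin{lemma}[A criterion for a linear modulus]\label{lem:shift}
Let $f\ge0$ be integrable on $\R^d$. Suppose that $\int|f(z+a\one_J)-f(z)|\,dz\le Ka$ for all $a\ge0$ and $J\subset\{1,\dots,d\}$, where $\one_J$ is the indicator vector of $J$. Then $\int\I\{e^z\in S_{u,\eps}\}f(z)\,dz\le5K\eps$ for all $u\ne0$ and $\eps\le1/2$.
\end{lemma}

\begin{proof}
The slab misses the open orthant unless $u$ has entries of both signs. In that case, let $J=\{j:u_j>0\}$ and
\[
\ell(z)=\log\frac{\sum_{j\in J}u_je^{z_j}}{\sum_{j\notin J}|u_j|e^{z_j}},\qquad a=2\log\frac{1+\eps}{1-\eps}\le5\eps.
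\]
Then $e^z\in S_{u,\eps}$ if and only if $|\ell(z)|\le a/2$. We have $\ell(z+s\one_J)=\ell(z)+s$ for all $s$. So the level sets of $\ell$ are Lebesgue null, and the integral equals $\int_{\ell\le-a/2}(f(z+a\one_J)-f(z))\,dz\le Ka$.
\end{proof}

\begin{lemma}[Nearly optimal halfspaces in high dimension]\label{lem:sep}
Use the notation of Appendix~\ref{app:lowerdim}. There are universal constants $c_1>0$ and $\eta_0\in(0,1/2]$ and, for all large $d$, vectors $y_\xi\in(0,\infty)^d$ with the following property. If $\ip{a_\xi}{a_{\xi'}}\le1/2$, $u\neq0$, $y_\xi\in H_u$ and $\sigma(H_u)\le\aD(y_\xi;\sigma)+3\eta_0$, then
\[
\int_{H_u}(\chi_\xi-\chi_{\xi'})\,d\sigma\ge c_1.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ and $\bar F$ be the standard normal density and survival function.

\medskip\noindent{\bf Step 1: a one-dimensional inequality.} We claim that a universal $s\ge1$ has the following property. Let $\varrho\in[-1,1)$ and let $G$ be standard normal. Let $Y$ be independent of $G$, satisfy \eqref{eq:kurt} and have variance $1-\varrho^2$. Then
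\begin{equation}\label{eq:strict}
\PP(\varrho G+Y>s\varrho)>\bar F(s).
\end{equation}
The variable $\varrho G+Y$ has unit variance and satisfies \eqref{eq:kurt}, because $C_2\ge3$. If $s\varrho\le c_0$, then \eqref{eq:pz} proves \eqref{eq:strict} as soon as $\bar F(s)<c_0$.

Otherwise, $Y'=Y/\varrho$ has a standard deviation $\vartheta\in(0,s/c_0]$. The difference between the two sides of \eqref{eq:strict} is $\varphi(s)\,\E\psi(Y')$, where
\[
\psi(x)=\frac{\bar F(s-x)-\bar F(s)}{\varphi(s)}-x=\int_0^x\big(e^{sz-z^2/2}-1\big)\,dz.
\]
Put $x_s=1/(4\varphi(s))$. We bound $\psi$ on three ranges.
\begin{itemize}
\item For $x\le0$, $\psi(x)\ge|x|-1+e^{-|x|}\ge\min(x^2,|x|)/3$.
\item For $0\le x\le x_s$, $\psi(x)\ge0$. Indeed, if $x\le s$ the integrand is nonnegative, and if $x>s$ then $\bar F(s-x)-\bar F(s)\ge1/4\ge x\varphi(s)$.
\item For $x>x_s$, $\psi(x)\ge-x\ge-x^4/x_s^3$.
\end{itemize}
Apply \eqref{eq:pz} to $-Y'$, and note that $\min(c_0^2\vartheta^2,c_0\vartheta)\ge c_0^2\vartheta^2/s$. This gives
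\[
\E\psi(Y')\ge\vartheta^2\Big(\frac{c_0^3}{3s}-\frac{C_2s^2}{c_0^2x_s^3}\Big).
\]
The right side is positive for large $s$, since $x_s/s\to\infty$. Fix such an $s$ with $\bar F(s)<c_0$, and define
\begin{gather*}
z_\xi=(a_\xi+a_0)/\sqrt2,\qquad y_\xi=\nu\one+\varsigma sz_\xi,\qquad f(x)=\bar F(|\sqrt2s-x|),\\
c_1=\int_0^\infty\bar F(x/\sqrt3)\,\big(f(x)-f(-x)\big)\,\varphi(x)\,dx.
\end{gather*}
We have $c_1>0$, because $f(x)>f(-x)$ for $x>0$. The unit vector $z_\xi$ is orthogonal to $\one$ and has entries $O(d^{-1/2})$. In particular, $y_\xi$ is positive for large $d$.

\medskip\noindent{\bf Step 2: locating the halfspaces.} Suppose the lemma fails for every $\eta_0$. Along a sequence $d\to\infty$, there are then $\xi,\xi'$ with $\ip{a_\xi}{a_{\xi'}}\le1/2$ and unit vectors $u$ such that
\[
y_\xi\in H_u,\qquad\sigma(H_u)\le\aD(y_\xi;\sigma)+o(1),\qquad\int_{H_u}(\chi_\xi-\chi_{\xi'})\,d\sigma<c_1.
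\]
For any vector $a$,
\begin{equation}\label{eq:equiv}
Z\in H_a\iff\ip a{\bar Z}\ge s\ip a{z_\xi}-\ip a{y_\xi}/\varsigma.
\end{equation}
The vector $a=z_\xi-\varsigma s\one/(\nu d)$ is orthogonal to $y_\xi$. By \eqref{eq:equiv} and the central limit theorem, $\sigma(H_a)\to\bar F(s)$. Thus $\limsup\sigma(H_u)\le\bar F(s)$.

Let $u^\perp=u-\ip u{z_\xi}z_\xi$. Passing to a subsequence, assume that $\ip u{z_\xi}\to\varrho$, that $\ip u{y_\xi}/\varsigma\to\gamma\in[0,\infty]$, and that $(\ip{z_\xi}{\bar Z},\ip{u^\perp}{\bar Z})$ converges in law to a pair $(G,Y)$. Here $G$ is standard normal. Since fourth moments are bounded, $Y$ has variance $1-\varrho^2$ and satisfies \eqref{eq:kurt}.

To see that $G$ and $Y$ are independent, let $J=\{j:|u_j^\perp|>d^{-1/4}\}$. This set has at most $\sqrt d$ elements, so the restriction of $z_\xi$ to $J$ tends to zero in norm. By Lindeberg's theorem, the two sums over $j\notin J$ converge jointly, along a subsequence, to a Gaussian pair. Its covariance is the limit of $-\sum_{j\in J}z_{\xi,j}u_j^\perp$, which is zero. The remaining sum $\sum_{j\in J}u_j^\perp\bar Z_j$ is independent of those two sums. Independence of $G$ and $Y$ follows.

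By \eqref{eq:equiv} and the portmanteau theorem, $\PP(\varrho G+Y>s\varrho-\gamma)\le\bar F(s)$. In view of \eqref{eq:strict}, this forces $\varrho=1$, hence $Y=0$, and then $\gamma=0$. The symmetric difference of the events $\{Z\in H_u\}$ and $\{\ip{z_\xi}{\bar Z}\ge s\}$ therefore has probability tending to zero.

\medskip\noindent{\bf Step 3: the limiting integral.} Along a further subsequence, $(\ip{a_\xi}{\bar Z},\ip{a_{\xi'}}{\bar Z},\ip{a_0}{\bar Z})$ converges in law to a Gaussian vector $(G_1,G_1',G_2)$ with standard margins. The correlation of $G_1$ and $G_1'$ is at most $1/2$, and $G_2$ is independent of this pair. As $a_\xi$, $a_{\xi'}$ and $a_0$ are orthogonal to $\one$, Step 2 gives
\[
\int_{H_u}(\chi_\xi-\chi_{\xi'})\,d\sigma\longrightarrow\E\big[(\sgn G_1-\sgn G_1')\sgn G_2\,\I\{G_1+G_2\ge\sqrt2s\}\big].
\]
Integrating out $G_2$ turns the limit into $\E[(\sgn G_1-\sgn G_1')f(G_1)]$. The function $x\mapsto\E[\sgn G_1-\sgn G_1'\mid G_1=x]$ is odd. For $x>0$, it equals $2\PP(G_1'<0\mid G_1=x)\ge2\bar F(x/\sqrt3)$. The limit is thus at least $2c_1$, a contradiction.
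\end{proof}

\end{document}
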